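# Contact Sets and Out-of-Sample Safety of Interleaved Projected Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interleaved projected gradient descent follows each imitation step with a block of gradient steps on the squared constraint violation. The block has been analyzed as an approximate projection. We determine where it stops, and show that its departure from projection can make the policy safer on new states. For smooth policies and almost every start, a block can converge to a regular boundary point only if the Gram matrix of the tight constraints has a positive lowest eigenvector. This condition is sharp. For one-sided constraints and a positive tangent kernel, at most one training state ends on the boundary. Under such alignment and a density condition on the constraint bound, $T$ iterations on $N$ samples, ending with a long block, give a violation probability of $O(T\log N/N)$ for affine policies and wide two-layer networks. The bound needs no safety margin and does not depend on the number of parameters. It is attained on a problem where exact projection of the weights gives $\Omega(\sqrt{T/N})$ and exact projection of the actions gives $\Omega(1)$.

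## I. Introduction

A policy deployed without a safety filter must respect its constraints at states it never saw in training. Cao and Borrelli [1] train such policies by alternating an imitation step with a block of safety steps. In their refreshed variant, the block is gradient descent on the squared distance from the actions to their safe sets. Their analysis treats the gap between this block and a projection as an error, and its guarantees cover only the training states. We ask about the gap itself: *where on the safe set does a safety block stop, and would an exact projection be safer?*

Work on implicit bias bears on the first half of this question. Gradient descent on the squared hinge loss need not reach the nearest feasible point [2]. For a single ReLU neuron, its limit is within a factor of two in norm [3], and the final active set is known for nearly orthogonal data [4]. Closest to our first result, Hwang and Ikeda [5] observe numerically, and explain by linearization, that a perceptron relaxes along its lowest Hessian mode, which is given by the contact forces. We prove a selection rule of this kind for arbitrary smooth constraints and finite step sizes. The proof uses a stable-manifold argument, as in the avoidance of saddle points [6].

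Scenario optimization bears on the second half. Its bounds on the violation probability involve the dimension [7], a support size known only after training [8], or an enforced margin [9]. Stability arguments for gradient methods [10], [11] are dimension-free, but they control the mean size of a violation. Under a bounded density, a mean size of order $1/N$ implies only a frequency of order $N^{-1/2}$. We obtain the frequency $\log N/N$ by counting how often each sample is corrected.

The paper makes three contributions:

- A characterization of the regular contact sets that a safety block reaches with positive probability (Theorem 1). For positive kernels there is at most one contact (Corollaries 1 and 2).
- An a priori, dimension-free and margin-free bound on the violation probability of interleaved training (Theorem 2).
- A matching lower bound, and a polynomial separation from both forms of exact projected gradient descent (Theorem 3).

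None of these results uses the relative-error assumptions of [1], which are reported there to fail when corrections are sparse.

## II. Problem Formulation

The data are triples $(x_i,\bar u_i,b_i)$, $i=1,\dots,N$, consisting of a policy input, a scalar demonstration, and a bound defining the safe set $(-\infty,b_i]$. A state with a lower bound is handled by changing the sign of its action. For a policy $\pi_\theta$ with $\theta\in\mathbb R^d$, write $g_i(\theta)=\pi_\theta(x_i)-b_i$ and $r_i=(g_i)_+$. The imitation and safety losses are

$$J(\theta)=\frac1{2N}\sum_i(\pi_\theta(x_i)-\bar u_i)^2,\qquad \Phi(\theta)=\frac1{2N}\sum_i r_i(\theta)^2 .$$

With the performance step $P(\theta)=\theta-\eta\nabla J(\theta)$ and the safety step $S(\theta)=\theta-\beta\nabla\Phi(\theta)$, the refreshed scheme of [1] is

$$\theta_{t+1}=S^{K_t}(P(\theta_t)).\tag{1}$$

The value $K_t=\infty$ denotes a block run to convergence. A point is *safe* if all $g_i\le0$. Its *contact set* is then $\{i:g_i=0\}$.

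**Assumption 1 (Smoothness).** For every $x$, the gradient $\nabla\pi_\theta(x)$ with respect to $\theta$ has norm at most $G$ and is $L$-Lipschitz in $\theta$. The step sizes satisfy $0<\eta G^2\le1$ and $0<\beta G^2<1$.

Assumption 1 holds throughout. The next assumption is used only where stated. It says that correcting one state never harms another.

**Assumption 2 (Aligned corrections).** For all $\theta,\theta',x,x'$, we have $\langle\nabla\pi_\theta(x),\nabla\pi_{\theta'}(x')\rangle\ge0$. The inputs can be partitioned into $m$ cells such that this inner product is at least $\gamma>0$ whenever $x$ and $x'$ share a cell.

**Example 1 (Two-layer networks).** Let $x=(\tilde x,1)/\sqrt2$ with $\|\tilde x\|\le1$. Fix signs $s_j=\pm1$ and let

$$\pi_\theta(x)=c+W^{-1/2}\sum_{j=1}^W s_j\tanh\langle w_j,x\rangle,\qquad\theta=(c,w_1,\dots,w_W).$$

Since $0<\tanh'\le1$, $|\tanh''|\le1$ and $\langle x,x'\rangle\ge0$, both assumptions hold at every width, with $G^2=2$, $L=W^{-1/2}$ and $m=\gamma=1$. Gradients at distinct inputs are never parallel.

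## III. Contact Sets of the Safety Block

Consider two affine constraints whose gradients have equal norms and are positively correlated. While both are violated, the sum of the violations decays faster than their difference. Unless the difference is exactly zero, one constraint therefore ends strictly satisfied. This section extends that observation.

### A. General Constraints

This subsection uses only the smoothness of the $g_i$. It thus also covers vector actions with box or half-space constraints, with one $g_i$ for each side.

For any $\theta,\theta'$,

$$\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le\bigl(G^2+L\sqrt{2\Phi(\theta)}\bigr)\|\theta-\theta'\|.$$

Let $\Omega=\{\theta:\beta(G^2+L\sqrt{2\Phi(\theta)})<1\}$, which is all of $\mathbb R^d$ for affine policies. The descent lemma gives $S(\Omega)\subseteq\Omega$. The displayed inequality also makes $S$ injective and locally bi-Lipschitz on $\Omega$. Hence preimages of Lebesgue null sets are null. Since safe points are fixed by $S$, an unsafe start in $\Omega$ never becomes safe in finitely many steps.

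For an index set $A$, let $H_A=\frac1N Dg_A\,Dg_A^\top$, so that $\beta\|H_A\|<1$. Write $z_k=S^k(z)$ and $y_k=g_A(z_k)$. Whenever all violated constraints lie in $A$,

$$y_{k+1}=y_k-\beta\tilde H(z_k)(y_k)_+,\tag{2}$$

where

$$\tilde H(\theta)=\frac1N\int_0^1Dg_A\bigl(\theta+s(S(\theta)-\theta)\bigr)\,ds\;Dg_A(\theta)^\top .$$

The map $\tilde H$ is locally Lipschitz and equals $H_A$ at safe points. For $B\subseteq A$, let $D_B$ be the diagonal indicator matrix of $B$.

**Proposition 1 (Fast convergence is exceptional).** *The starts $z\in\Omega$ with both of the following properties form a null set.*

1. *The block converges to a safe point $\theta^*$ with contact set $A$, and its set of violated constraints is eventually a constant $B$.*
2. *The matrix $M=I-\beta H_A(\theta^*)D_B$ has a real left eigenvector $h$ with $Dg_A(\theta^*)^\top h\ne0$, whose eigenvalue $\sigma$ exceeds $\limsup_k\|y_k\|^{1/k}$.*

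*Proof.* Choose a rational $q\in(0,1)$ strictly between this limsup and $\sigma$ that is not the modulus of an eigenvalue of $M$. This is possible because $\sigma\le1$. There are countably many triples $(A,B,q)$, so fix one, together with one of its limit points $\theta^*$.

Let $E$ be the Borel set of starts such that, for all $k\ge0$, the violated set is $B$, $\|z_k-\theta^*\|<\epsilon$, and $\|y_k\|\le\epsilon q^k$. We show that $E$ is null for small $\epsilon$. Constants $C$ below do not depend on $\epsilon$.

For two starts in $E$, put $\delta_k=z_k-z_k'$ and $\Delta_k=y_k-y_k'$. Both $X=\sup_kq^{-k}\|\Delta_k\|$ and $Y=\sup_k\|\delta_k\|$ are finite. By (2) and the definition of $S$,

$$\Delta_{k+1}=M\Delta_k+e_k,\qquad\|e_k\|\le C\epsilon q^k(X+Y),\qquad\|\delta_{k+1}-\delta_k\|\le Cq^k(X+\epsilon Y).$$

Split $\mathbb R^A$ into the spectral subspaces of $M$ with moduli below and above $q$. Solve the recursion forward on the first, and backward from infinity on the second. This gives $X\le C\|\delta_0\|+C\epsilon(X+Y)$. Summing the last displayed bound gives $Y\le\|\delta_0\|+C(X+\epsilon Y)$. For small $\epsilon$ it follows that $X+Y\le C\|\delta_0\|$.

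Since $\sigma>q$,

$$h^\top\Delta_0=-\sum_{k\ge0}\sigma^{-k-1}h^\top e_k=O(\epsilon\|\delta_0\|).$$

Also $\Delta_0=Dg_A(\theta^*)\delta_0+O(\epsilon\|\delta_0\|)$. With $n=Dg_A(\theta^*)^\top h\neq0$, we obtain $|\langle n,\delta_0\rangle|\le\frac12\|n\|\|\delta_0\|$ for small $\epsilon$. Each line parallel to $n$ therefore meets $E$ at most once, and $E$ is null by Fubini's theorem.

Countably many of the resulting open balls cover all limit points belonging to $(A,B,q)$. Every block under consideration has $\|y_k\|=O(q^k)$, so it enters one of the corresponding sets $E$ after finitely many steps. Preimages of null sets are null, which proves the claim. ∎

Call a safe point with contact set $A\ne\emptyset$ *regular* if $H_A\succ0$ and no eigenvector of a principal submatrix of $H_A$ has a zero entry. The exceptional matrices lie in a proper algebraic set, because a zero entry forces two nested principal submatrices to share an eigenvalue.

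**Proposition 2 (Final phase of a block).** *Suppose the block from an unsafe $z\in\Omega$ converges to a regular point $\theta^*$ with contact set $A$. Then the violated set is eventually a constant $B$. Moreover, there are $\lambda>0$ and $\xi\in\mathbb R^A$, positive on $B$ and negative elsewhere, such that*

$$H_A(\theta^*)\xi_+=\lambda\xi,\qquad\|y_k\|^{1/k}\to1-\beta\lambda .$$

*Proof.* Write $H=H_A(\theta^*)$ and take $k$ large. By (2), $y_{k+1}\le(I-\beta\tilde H(z_k))(y_k)_+$ componentwise. Hence $\|(y_{k+1})_+\|\le q\|(y_k)_+\|$ for some $q<1$. Summing the remaining steps gives

$$\|z_k-\theta^*\|+\|y_k\|\le C\|(y_k)_+\|=O(q^k).\tag{3}$$

Put $\zeta_k=H^{-1/2}y_k$ and $\psi(\zeta)=\frac12\|\zeta\|^2-\frac\beta2\|(H^{1/2}\zeta)_+\|^2$. Then

$$\zeta_{k+1}=\nabla\psi(\zeta_k)+O(q^k\|\zeta_k\|).$$

This is a perturbed nonlinear power iteration, and we adapt the classical monotonicity argument [12]. The function $\psi$ is strongly convex and positively homogeneous of degree two. Thus $\varphi=\sqrt{2\psi}$ is a convex gauge, and $\langle\nabla\psi(\zeta),\zeta'\rangle\le\varphi(\zeta)\varphi(\zeta')$ for all $\zeta,\zeta'$. Take $\zeta'=\nabla\psi(\zeta)$, and let $\alpha$ be its angle with $\zeta$. Then

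$$\|\zeta'\|^2\le\varphi(\zeta)\varphi(\zeta'),\qquad\varphi(\zeta)^2=\|\zeta\|\|\zeta'\|\cos\alpha .$$

The quotient $Q(\zeta)=\varphi(\zeta)^2/\|\zeta\|^2\in[1-\beta\|H\|,1]$ therefore satisfies $Q(\zeta')\ge Q(\zeta)/\cos^2\alpha$. Along the block,

$$\log Q(\zeta_{k+1})\ge\log Q(\zeta_k)-2\log\cos\alpha_k-O(q^k).$$

It follows that $Q(\zeta_k)\to\nu>0$ and $\alpha_k\to0$. Consequently,

$$y_{k+1}=\nu y_k+o(\|y_k\|).\tag{4}$$

By (2) and (4), every limit point $\xi$ of $y_k/\|y_k\|$ satisfies $H\xi_+=\lambda\xi$ with $\lambda=(1-\nu)/\beta$. By (3), $\xi_+\ne0$, so $\lambda>0$. If some $\xi_j$ vanished, the restriction of $\xi$ to $\{i:\xi_i>0\}\cup\{j\}$ would contradict regularity. Hence all coordinates of $y_k/\|y_k\|$ are eventually bounded away from zero, and (4) shows that their signs stop changing. ∎

**Theorem 1 (Selection of contact sets).**

*(a) For almost every $z\in\Omega$, if the block from $z$ converges to a regular point $\theta^*$ with contact set $A$, then the smallest eigenvalue of $H_A(\theta^*)$ has a strictly positive eigenvector.*

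*(b) Conversely, let a regular point $\theta^*$ have this property. Every neighborhood of $\theta^*$ contains a nonempty open set of starts whose blocks converge, within that neighborhood, to safe points with contact set $A$.*

*Proof.* (a) A safe start is its own limit. Regular points lie in the null sets $\{g_i=0,\nabla g_i\ne0\}$, so we may assume that $z$ is unsafe and apply Proposition 2. Note that $Dg_A(\theta^*)^\top$ is injective.

If $B\ne A$, then $M$ has the eigenvalue $1>1-\beta\lambda$, and Proposition 1 applies. If $B=A$, then $\xi$ is a positive eigenvector of $H_A$ with eigenvalue $\lambda$. Unless $\lambda=\lambda_{\min}(H_A)$, Proposition 1 applies with $\sigma=1-\beta\lambda_{\min}(H_A)$.

(b) By regularity the eigenvalues of $H_A$ are simple. The positive eigenvector $\xi$ is thus the strictly dominant eigenvector of the contraction $I-\beta H_A$. Choose a narrow open circular cone around $\xi$ inside the positive orthant. Every matrix close to $I-\beta H_A$ is a contraction that maps this cone into itself.

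The starts near $\theta^*$ with $g_A(z)$ in the cone form a nonempty open set, since $Dg_A(\theta^*)$ is onto. For such a start, induction on (2) shows that $y_k$ stays in the cone and decays geometrically. The total displacement is $O(\|g_A(z)\|)$, so the other constraints remain slack. ∎

**Remark 1 (Alternation).** Consider an affine policy with a Gaussian kernel on the real line and interval constraints. By total positivity, the inverse of a kernel matrix has a checkerboard sign pattern, so the lowest eigenvector of the kernel matrix alternates in sign. For almost every start, a regular limit therefore touches the upper and lower bounds alternately. A projection has no such restriction.

### B. Aligned Corrections

Under alignment, the number of corrections per sample is only logarithmic, however long the block runs. The quantity $f_k$ below is the violated fraction of the samples, with violations smaller than $R/N$ counted in proportion to their size.

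**Proposition 3 (Total intervention).** *Suppose Assumption 2 holds and $\max_ir_i(z)\le R$. Then no action increases during the block, and the block converges to a safe point. With $f_k=\frac1N\sum_i\min\{Nr_i(z_k)/R,\,1\}$,*

$$\frac\beta N\sum_{k\ge0}\sum_ir_i(z_k)\le\frac{mR}\gamma,\qquad\beta\sum_{k\ge0}f_k\le\frac m\gamma(2\log N+2).\tag{5}$$

*Proof.* Fix a cell. Let $Ns_k$ be the sum of its residuals at step $k$, $a_k$ their maximum, and $n_k$ the number that are positive. Integrating along step $k$ and using Assumption 2, every action in the cell falls by at least $\beta\gamma s_k$. Since $\beta\gamma<1$ and $s_k\le a_k$,

$$a_{k+1}\le a_k-\beta\gamma s_k,\qquad s_{k+1}\le s_k(1-\beta\gamma n_{k+1}/N).$$

The first inequality gives $\beta\gamma\sum_{j\ge k}s_j\le a_k$. Summing over cells proves the first bound in (5). The path then has finite length and its limit is safe.

Let $k_0$ be the first step with $a_{k_0}\le R/N$. We bound the contribution of the cell to $\beta\gamma\sum_kf_k$. Step $0$ contributes at most $1$. The steps $k\ge k_0$ contribute at most $(N/R)a_{k_0}\le1$. If $k_0\ge2$, then $s_{k_0-1}>R/N^2$, and the remaining steps contribute at most

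$$\sum_{k=1}^{k_0-1}\frac{\beta\gamma n_k}N\le\log\frac{s_0}{s_{k_0-1}}\le2\log N .$$

Summing over cells proves the second bound. ∎

**Corollary 1 (A single contact).** *Suppose Assumption 2 holds with $m=1$, and the gradients $\nabla g_i(\theta)$ are pairwise nonparallel at every safe point. For almost every $z\in\Omega$, the limit of the block has at most one contact.*

*Proof.* As before, safe starts with a contact form a null set. From an unsafe start, every step strictly lowers every $g_i$. The eventual contacts are thus violated at every step, so $B=A$.

Suppose $|A|\ge2$. Then $H_A$ has positive entries and rank at least two. Let $\lambda_1$ be its Perron root and $\xi>0$ the corresponding eigenvector. Since $y_k>0$, (2) gives

$$\xi^\top y_{k+1}=(1-\beta\lambda_1+o(1))\,\xi^\top y_k .$$

Hence $\|y_k\|^{1/k}\to1-\beta\lambda_1$. The Perron root is simple, so $H_A$ has an eigenvector $h$ with eigenvalue $\lambda_2\in(0,\lambda_1)$. It satisfies $\|Dg_A^\top h\|^2=N\lambda_2\|h\|^2>0$, and Proposition 1 applies. ∎

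Corollary 1 needs no regularity. It covers Example 1 at every width, for any number of distinct inputs. For affine policies the conclusion passes to the limit of the whole scheme.

**Corollary 2 (Limit of interleaved training).** *In the setting of Corollary 1, let the policy be affine in $\theta$ and let $K_t\to\infty$. Then (1) converges to a safe point. For almost every $\bar u\in\mathbb R^N$, this point has at most one contact.*

*Proof.* Let $\phi_i=\nabla g_i$. Training moves only along their span, so we may assume that $\Sigma=\frac1N\sum_i\phi_i\phi_i^\top\succ0$. Then $P$ is a contraction with some factor $q<1$, while $S$ and $S^\infty$ are nonexpansive. Let $\theta^*$ be the fixed point of $S^\infty\circ P$, and let $z=P(\theta^*)$. Convergence follows from

$$\|\theta_{t+1}-\theta^*\|\le q\|\theta_t-\theta^*\|+\|S^{K_t}(z)-S^\infty(z)\| .$$

Up to a fixed additive vector, the equation $z=P(S^\infty(z))$ reads

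$$\frac1N\sum_i\bar u_i\phi_i=\frac{z-S^\infty(z)}\eta+\Sigma S^\infty(z).$$

The right side is Lipschitz in $z$, so it maps the exceptional set of Corollary 1 to a null set. The left side is a surjective linear function of $\bar u$, so the preimage of that null set is null. ∎

The constrained optimum in action space, $v_i^\star=\min\{\bar u_i,b_i\}$, has a contact at every unsafe demonstration. With two or more unsafe demonstrations, the scheme of Corollary 2 therefore almost never converges to $v^\star$. It leaves slack at all training states but one. We next show that the same mechanism protects new states.

## IV. Violation Probability on New States

Let the samples be independent copies of a random triple $(x,\bar u,b)$. The bound $b$ may depend on quantities that the filter knows during training but the policy does not observe, such as friction. Fix $\theta_0$, the number of iterations $T\geq1$, and the schedule $(K_t)$. Define

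$$V=\Pr\{\pi_{\theta_T}(x)>b\},$$

where the probability is over the training set and an independent sample. Proposition 3 and this section hold in any Hilbert space of parameters.

**Assumption 3 (Range and density).** There is an interval $\mathcal I=[U-R,U]$ with the following properties.

1. Almost surely $\bar u\in\mathcal I$ and $b\ge U-R$. For almost every training set, also after raising any of its bounds, every iterate (including those inside blocks) has all its actions in $\mathcal I$.
2. Given $(x,\bar u)$, the law of $b$ restricted to $\mathcal I$ has a density $p\le\rho$. For a constant $\Lambda\ge1$, it satisfies $p(b)\le\Lambda p(b')$ whenever $b\le b'$ in $\mathcal I$.

For bounded data and bounded initial actions, the first property always holds with an interval independent of $N$ and $d$. Indeed, a performance step moves each action by at most the largest imitation residual, and by (5) a block moves it by at most $mG^2/\gamma$ times the largest violation. The second property holds, for example, when the density is bounded above and below between the lower end of its support and $U$.

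**Proposition 4 (Propagation of perturbations).** *Under Assumptions 2 and 3, consider runs on two training sets covered by Assumption 3. Suppose that, at each iterate of the first run, the violations for the second training set are no larger than those for the first. Let $F$ and $F'$ denote the update maps of the two runs at a given step. Then*

$$\|\theta_T-\theta_T'\|\le\Gamma\sum_{\mathrm{steps}}\|F(\theta)-F'(\theta)\|,\qquad\Gamma=e^{2LRTm/\gamma},$$

*where the sum is evaluated along the first run.*

*Proof.* Each update has the form $F'(\theta)=\theta-\frac\tau N\sum_j\varrho_j\nabla\pi_\theta(x_j)$. Here $\tau G^2\le1$, and the residual $\varrho_j$ is a nondecreasing $1$-Lipschitz function of $\pi_\theta(x_j)$.

Let $\delta=\theta-\theta'$, and let $a_j$ be the mean gradient at $x_j$ along the segment between these points. Then $\varrho_j-\varrho_j'=d_j\langle a_j,\delta\rangle$ with $d_j\in[0,1]$. Both endpoint gradients are within $L\|\delta\|/2$ of $a_j$. Since $I-\frac\tau N\sum_jd_ja_ja_j^\top$ has norm at most one,

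$$\|F'(\theta)-F'(\theta')\|\le\Bigl(1+\frac{\tau L}{2N}\sum_j(|\varrho_j|+|\varrho_j'|)\Bigr)\|\delta\| .$$

By (5), the product of these factors over one iteration is at most $\exp(\eta LR+LmR/\gamma)$. Also $\eta\le G^{-2}\le m/\gamma$. Induction over the steps gives the claim, and infinite blocks follow by taking limits. ∎

**Theorem 2 (Out-of-sample safety).** *Under Assumptions 1–3, let $K\in\{1,2,\dots,\infty\}$ be the length of the last block. Whatever the lengths of the earlier blocks,*

$$V\le\frac{\Lambda m}\gamma\,(2\log N+2+5\rho R)\left(\frac{\Gamma G^2T}N+\frac1{\beta K}\right).\tag{6}$$

*Here $\Gamma=1$ for affine policies, and $\Gamma\le e^2$ in Example 1 when $W\ge(RT)^2$.*

The proof slides one training bound upward until it no longer matters, and integrates the response of the action at that sample. Such self-sensitivities are the degrees of freedom in Stein's risk estimate [13].

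*Proof.* Put $\epsilon=R/N$ and condition on all training data except $b_1$. For the run with $b_1=b$, let $u(b)$ be the final action at $x_1$, and define

$$\ell(b)=\frac{\Gamma\beta G^2}N\sum_{\text{safety steps}}\min\{r_1/\epsilon,1\},\qquad e(b)=\min\{(u(b)-b)_+/\epsilon,1\}.$$

For $b\ge U$ the first constraint is never violated, so $u(b)$ equals a constant $u^*\in\mathcal I$.

*Step 1: sliding the bound.* Raising $b$ by $\epsilon$ changes a safety step by at most $\frac{\beta G}N\min\{r_1,\epsilon\}$, and does not change a performance step. Proposition 4 gives

$$|u(b+\epsilon)-u(b)|\le\epsilon\,\ell(b).$$

Let $\hat u(b)=\min\{u(b),b+\epsilon\}$. Then

$$\hat u(b+\epsilon)-\hat u(b)\le\epsilon\bigl(\ell(b)+e(b)\bigr).$$

Indeed, if $u(b)\le b+\epsilon$, the left side is at most $u(b+\epsilon)-u(b)$. Otherwise it is at most $\epsilon$, and $e(b)=1$.

Let $a\in\mathcal I$ be no smaller than the lower end of the support of $b_1$. Integrate over $b\in[a,U]$ and divide by $\epsilon$. Since $\hat u=u^*$ on $[U,U+\epsilon]$ and $\hat u\le a+2\epsilon$ on $[a,a+\epsilon]$,

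$$(u^*-a)_+\le2\epsilon+\int_a^U(\ell+e)\,db.\tag{7}$$

*Step 2: averaging.* The function $\tilde p(b)=\inf_{b\le b'\le U}p(b')$ is nondecreasing and satisfies $p/\Lambda\le\tilde p\le p$. Each nonempty level set $\{\tilde p>s\}$ is an interval from some $a_s$ to $U$. Apply (7) at $a_s$ and integrate over $s\in(0,\rho)$. After removing the conditioning, we obtain

$$\Pr\{b_1<u^*\}\le\Lambda\bigl(2\rho\epsilon+\mathbb E\,\ell(b_1)+\mathbb E\,e(b_1)\bigr).\tag{8}$$

By exchangeability, $\mathbb E\min\{r_1/\epsilon,1\}=\mathbb Ef_k$ at step $k$ of any block. Also $f_k$ is nonincreasing within a block. Thus (5) yields

$$\mathbb E\,\ell(b_1)+\mathbb E\,e(b_1)\le\frac m\gamma(2\log N+2)\left(\frac{\Gamma G^2T}N+\frac1{\beta K}\right).\tag{9}$$

*Step 3: removing the demonstration.* Let $u'$ be the final action at $x_1$ when the first sample is replaced by an independent copy. Then $V=\Pr\{b_1<u'\}$. Apply Proposition 4 to this run and the run with $b_1=U$. Each performance step differs by at most $2\eta GR/N$. Each safety step differs by at most $\beta G/N$ times the violation of the independent copy. Exchangeability and the first bound in (5) give

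$$\mathbb E|u'-u^*|\le\frac{\Gamma G^2T}N\Bigl(2\eta R+\frac{mR}\gamma\Bigr)\le\frac{3mR\,\Gamma G^2T}{\gamma N}.$$

Both $u'$ and $u^*$ lie in $\mathcal I$, and neither is computed from $b_1$. Hence

$$V\le\Pr\{b_1<u^*\}+\rho\,\mathbb E|u'-u^*|.$$

Combining this with (8), (9) and $\gamma\le G^2$ proves (6). ∎

Only the last block needs to be long. One may use the logarithmic schedule of [1] during training and finish with a block of order $N/T$ steps.

**Remark 2 (Imitation loss).** For affine policies the usual loss guarantee is retained. The map $S$ is nonexpansive and fixes every safe $\theta^\circ$. Expanding $\|P(\theta_t)-\theta^\circ\|^2$, using convexity and $\|\nabla J\|^2\le2G^2J$, and summing gives

$$(1-\eta G^2)\frac1T\sum_{t<T}J(\theta_t)\le J(\theta^\circ)+\frac{\|\theta_0-\theta^\circ\|^2}{2\eta T}.$$

## V. Comparison with Exact Projections

Two exact operations could replace the refreshed block. The first is Euclidean projection of the weights onto the safe parameter set. The second is the fixed-target block of [1] run to convergence. It performs gradient descent on the squared distance to the frozen targets $\min\{\pi_\theta(x_i),b_i\}$, and so projects the actions exactly when these targets are representable. In the following example, all three methods satisfy every training constraint after every iteration.

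**Example 2 (A shared bias and local weights).** Let $x$ be uniform on $[0,1]$, let $\bar u=1$, and let $b$ be independent and uniform on $[0,2]$. Take $\pi_\theta(x)=c+w_x$ with $\|\theta\|^2=c^2+\sum_xw_x^2$. This is the affine policy with kernel $1+\mathbf 1\{x=x'\}$, so $G^2=2$ and $m=\gamma=1$. Use $\theta_0=0$, $\eta=1/2$ and $\beta=1/4$.

**Theorem 3 (Separation).** *In Example 2, let $1\le T\le N$ and run every block to convergence. Then the following bounds hold.*

| | Safety operation | Violation probability |
|---|---|---|
| (a) | Refreshed block | $V\le(4\log N+24)\,T/N$ |
| (b) | Refreshed block, if $N/T\ge e^{10}$ | $V\ge\frac{T}{16N}\log\frac NT$ |
| (c) | Projection of the weights | $V\ge\frac1{40}\sqrt{T/N}$ |
| (d) | Fixed-target block | $V\ge\frac7{64}$ |

*Proof.* The inputs are almost surely distinct. Write $w_i=w_{x_i}$, $v_i=c+w_i$ and $\bar v=\frac1N\sum_iv_i$. All three methods move in the span of the training gradients. Hence $c=\sum_iw_i$ and $\bar v=(1+1/N)c$, and the action at a new state is $c$.

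A performance step adds $\delta_i=(1-v_i)/(2N)$ to $w_i$, so that

$$v_i\leftarrow\Bigl(1-\frac1{2N}\Bigr)v_i+\frac1{2N}+\frac{1-\bar v}2.\tag{10}$$

It preserves $\bar v\le1$, and no safety operation raises $\bar v$. Thus $c\le1$ throughout, and $V=\frac12\mathbb E(c_T)_+$. Put $\omega=T/(2N)\le1/2$.

(a) We verify Assumption 3 for arbitrary bounds $b_i\ge0$. A safety step lowers each action by at most $2\beta\max_ir_i\le\frac12(\max_iv_i)_+$. Together with (10), this shows that $\max_iv_i\ge0$ is preserved. A performance step therefore raises $\max_iw_i$ by at most $1/(2N)$. Hence $w_i\le\omega$ and $c\ge-\omega$.

Next, $w_i\ge-1$ is preserved. A performance step averages $w_i$ with $1-c\ge0$, and a safety step leaves it at least $\min\{w_i,-c\}$. All actions thus lie in $[-3/2,3/2]$. Theorem 2 applies with $\mathcal I=[-2,2]$, $\rho=1/2$ and $\Lambda=\Gamma=1$, which gives (a).

(b) By Daniels' theorem [14], the empirical distribution function of a sample from a continuous distribution function $F$ is everywhere at most $2F$ with probability $1/2$. On this event, $\#\{i:b_i\le s\}\le Ns$ for all $s>0$.

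Let $\mu=\min_i(b_i-w_i)$, so that $\max_ig_i=c-\mu$. A nontrivial safety step raises $\mu$ by $\frac\beta N\max_ir_i$. It lowers $c$ by $\Delta=\frac\beta N\sum_ir_i\le(c+\omega)/4$. At most $N(c+\omega)$ samples are violated, so $\mu$ rises by at least

$$\frac\Delta{N(c+\omega)}\ge\frac1{2N}\log\frac{c+\omega}{c-\Delta+\omega}.$$

A performance step lowers $\mu$ by at most $5/(4N)$, and replaces $c$ by $\frac12+\frac{N-1}{2N}c\ge\frac14$.

At the end of each iteration, $c_t\le\mu_t$. If the next block starts at a safe point, then $c_{t+1}\ge1/4$. Otherwise it ends on the boundary, so $c_{t+1}=\mu_{t+1}$. Summing over its steps gives

$$c_{t+1}\ge c_t-\frac5{4N}+\frac1{2N}\log\frac1{4(c_{t+1}+\omega)}.$$

Let $l=\log(N/T)\ge10$ and $s=Tl/(4N)\le1/4$. If $c_{t+1}<s$, this increment is at least

$$\frac1N\Bigl(\frac l2-\frac{\log(l+2)}2-\frac54\Bigr)\ge\frac l{4N}=\frac sT .$$

Thus $c_{t+1}\ge\min\{s,c_t+s/T\}$ in every case, and $c_T\ge s$. Therefore $V\ge s/4$, which is (b).

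(c) The optimality conditions of the projection give the new weights $\min\{w_i+\delta_i,\,b_i-c_{t+1}\}$. Hence $c_{t+1}$ is the root of the strictly decreasing function

$$h(s)=\sum_i\min\{w_i+\delta_i,\,b_i-s\}-s .$$

Assume inductively that $c_t\ge0$ and $w_i\le t/(2N)$. The bound on $w_i$ then propagates to the next iteration. We also have $\delta_i\ge-(c_t-\frac12)_+/N$ and, by feasibility, $b_i\ge c_t+w_i$. For $s=\min\{c_t,\frac12\}$, these give

$$h(s)\ge c_t-s+\sum_i\min\{\delta_i,c_t-s\}\ge0 .$$

Thus $c_{t+1}\ge\min\{c_t,\frac12\}$, which completes the induction.

Now take $s=\frac1{16}\sqrt{T/N}$ and suppose $c_T<s$. Then $c_t<s$ for all $t\le T$, so $\delta_i\ge1/(8N)$ at every iteration. By induction, the final weights satisfy $w_i\ge\min\{T/(8N),\,b_i-s\}$. Summing over $i$,

$$\frac T{16}\ge s>c_T\ge\frac T8-Z,\qquad Z=\sum_i\Bigl(s+\frac T{8N}-b_i\Bigr)_+ .$$

We have $\mathbb EZ=\frac N4(s+\frac T{8N})^2\le9T/1024$. Markov's inequality gives $\Pr\{c_T<s\}\le9/64$. Hence $V\ge55s/128$, which implies (c).

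(d) The kernel matrix is positive definite, so the block replaces $v_i$ by $\min\{v_i,b_i\}$. The first performance step gives $v_i\ge1/2$. By (10), each later one leaves an action at least $\min\{v_i,1\}$. Thus $v_i\ge\min\{\frac12,b_i\}$ after every iteration, and

$$V\ge\frac12\cdot\frac N{N+1}\,\mathbb E\min\{\tfrac12,b\}\ge\frac7{64}.$$ ∎

Parts (a) and (b) show that the rate $T\log N/N$ is sharp, including the logarithm, whenever $T\le N^{1-\delta}$ for a fixed $\delta>0$. For fixed $T$, a violation probability of $\varepsilon$ takes $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ samples with refreshed blocks and $\Omega(\varepsilon^{-2})$ with exact projection of the weights. With fixed targets, no sample size suffices.

Some condition on the law of $b$ is necessary in Theorem 2. If $b\equiv-1$ in Example 2, symmetry gives $v_i=-1$ and $c=-N/(N+1)$, so every new state violates its constraint.

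## VI. Conclusion

A refreshed safety block selects its contact set through the lowest eigenvector of the tangent kernel, and for a positive kernel it leaves at most one training state on the boundary. When corrections are aligned, it corrects each sample only logarithmically often on average. This yields a sharp, dimension-free violation rate that neither exact projection attains.

The statistical guarantee assumes independent samples, smooth policies, and a constraint bound that is random given the policy input. For narrow networks its constant grows exponentially with the number of iterations. It does not cover the closed-loop racing experiments of [1], and the rate under conflicting corrections remains open.
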